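# Instance-Optimal Unsupervised Crowdsourcing for Arbitrarily Heterogeneous Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester labels $N$ items by buying votes from $M$ priced classes of workers, and must keep the expected fraction of wrong labels at most $\alpha$. No true labels are available, and no model links the items: every class may have a different, unknown response distribution on every item. We give an algorithm that meets the error threshold on every instance and for every $N$. For binary labels, its expected cost is within a factor $1+\eta$ of that of the best label-symmetric sequential rule in hindsight with error $(1-\eta)\alpha$, once $\alpha N$ exceeds $\eta^{-3}$ times a polylogarithmic factor. This threshold is optimal up to logarithms. With more items, no algorithm does appreciably better, even if it knows the instance up to the order of the items. For three or more labels, the number of items required is polynomial in the cost per item, and we show that this is unavoidable.

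## I. Introduction

Labeled datasets are commonly produced by showing each item to several paid annotators. The requester must decide whom to ask, when to stop, and which label to record. Her aim is to reach a required accuracy as cheaply as possible. Three things make this difficult.

The first is the absence of ground truth. The requester must certify an error rate that she cannot observe.

The second is that workers differ in price and skill. Didwania, Nair and Hemachandra [1] treat these two issues by giving each worker class a price and an unknown confusion matrix [2]. Their algorithm picks one class and tests the direction of its bias on each item. They note that the benchmark it meets is weak, and they ask for guarantees for methods that make fuller use of what has been learned about the workers.

The third is that items differ too [3], [4]. Some are obvious, some need a specialist, and some are too ambiguous to be worth resolving. A good policy exploits all of this, and a confusion matrix describes none of it. If accuracies may vary freely across items, however, there are at least $NM$ unknown parameters, and most items receive far too few votes to estimate theirs.

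We show that the optimal cost can nevertheless be attained, with leading constant one and with a guaranteed error rate. Our contributions are the following.

**1.** We define the optimal cost of an arbitrary instance through the best single-item sequential rule in hindsight. We prove that, for large $N$, this essentially bounds from below the cost of every algorithm that knows the instance up to the order of the items, however it adapts across items (Section II).

**2.** We give an algorithm that always meets the error threshold and comes within a factor $1+\eta$ of this benchmark (Section III). For binary labels it needs $\tilde O(1/(\alpha\eta^3))$ items. Against rules that treat the labels symmetrically, it needs no margin condition of any kind.

**3.** We prove that $\Omega(1/(\alpha\eta^3))$ items are necessary (Section IV).

**4.** We show that binary labels are special. The number of items required is polylogarithmic in the cost per item for two labels, and polynomial in it for three or more (Sections III and IV).

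**Related Literature**

For items of equal difficulty, [5] finds the optimal budget up to constant factors, and [6], [7] study optimal sequential querying when worker accuracies are given.

For items of varying difficulty, the closest work is by Khetan and Oh [4]. They match a lower bound up to a constant factor in a model with one parameter per item, given a quantized version of the difficulty distribution. Our model of a single item is that of Abraham et al. [8], who set aside learning across items. The Bayesian treatments [9], [10] optimize against a supplied prior on difficulty.

With one worker class and two labels, our problem is a relative of thresholding bandits. There, [11], [12] match a non-adaptive oracle up to a constant factor in the budget, and [12] observes that adaptive methods can beat that oracle. The paper [13] learns a single decision, taken after a fixed number of trials, under an unknown distribution of success rates. We know of no earlier algorithm that combines an error guarantee with the optimal cost for arbitrary unknown item difficulties.

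Comparison with the best single-item rule is Robbins' compound decision benchmark [14]; see [15] for empirical Bayes testing with sequential components. Its relation to the oracle that knows the instance up to permutation is studied in [16]–[18] for non-adaptive samples, and the latter oracle also underlies instance-optimal distribution learning [19].

We borrow several techniques. Taylor approximation of likelihoods is standard for mixtures [20], and barycentric spanners are from [21]. Our error estimator is a multilevel Monte Carlo scheme [22], related in purpose to the estimator for mixtures of coins in [23]. The product potential in Appendix C is in the style of direct product theorems such as [24].

*Remark 1.* As in [1], workers within a class are anonymous and plentiful. Models that track individual workers across items, such as [4], [5], give the requester information that ours does not.

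## II. Model and Preliminaries

We write $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive constants that depend only on the number of worker classes and the number of labels. They may change from line to line.

### A. Problem formulation

There are $K\ge2$ labels and $M\ge1$ worker classes. A vote from class $k$ costs $p_k$, in units where $\min_kp_k=1$.

The *type* of an item is a tuple $\theta=(q_1,\dots,q_M)$ of distributions on $[K]$. Each vote on the item from class $k$ is an independent draw from $q_k$. The item has a true label $\ell$, and we assume only that it is identifiable from the votes in the following sense: for every $y\neq\ell$, we have $q_k(\ell)\ge q_k(y)$ for all $k$, with strict inequality for some $k$. Define
$$h(\theta,y)=\min_k\frac{p_k}{(q_k(\ell)-q_k(y))^2},\qquad h(\theta)=\max_{y\ne\ell}h(\theta,y).$$

An *instance* is an arbitrary list of types $\theta_1,\dots,\theta_N$. Its average hardness is $\bar h=\frac1N\sum_jh(\theta_j)$. The model of [1] is the case $K=2$ with only two types, one for each label.

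An algorithm buys votes adaptively and then outputs a label for every item. For $\alpha\in(0,1/2)$, it is *$\alpha$-reliable* if, on every instance, it terminates almost surely and makes at most $\alpha N$ errors in expectation.

### B. Optimal labeling rule

A *rule* $\pi$ is a randomized sequential procedure for one item. After each vote it either chooses the next class or stops and outputs a label. Let $\mathrm{err}_\theta(\pi)$ and $v_\theta(\pi)$ be its error probability and expected spending on type $\theta$. Let $\mathrm{err}(\pi)$ and $v(\pi)$ be their averages over the $N$ items.

A rule is *neutral* if it is equivariant under renaming of the labels. Define
$$V(\alpha)=\inf\{v(\pi):\mathrm{err}(\pi)\le\alpha\},$$
and let $V^\circ(\alpha)$ be the same infimum over neutral rules. Both are finite, since a plurality over many votes from every class is neutral and has arbitrarily small error.

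The benchmark $V^\circ$ uses full knowledge of the population of difficulties, including which classes do well on the same items. The benchmark $V$ may also use label frequencies and any dependence of difficulty on the label.

Fix a tolerance $\eta\in(0,1)$. For $x\ge1$, put
$$L(x)=\log\frac{Nx}{\alpha\eta},\qquad R(x)=\begin{cases}L(x)^{2M},&K=2,\\ \big(x/(\alpha\eta)\big)^{M(K-1)},&K\ge3.\end{cases}$$

An algorithm that knows the multiset of types can do more than apply a rule to each item, since what it learns about one item restricts the others. Our first theorem shows that this gains little.

**Theorem II.1.** *Fix an instance and $v>0$, and suppose $N\ge C\,R(1+v)/(\alpha^3\eta^9)$. Let $\mathcal A$ be any algorithm, possibly designed for this instance. Suppose that, with the items in uniformly random order, $\mathcal A$ has expected cost at most $Nv$ and makes at most $\alpha N$ errors in expectation. Then*
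$$V((1+\eta)\alpha)\le(1+\eta)v.$$
*If instead $\mathcal A$ achieves this when the labels of each item are also renamed independently and uniformly at random, then $V^\circ((1+\eta)\alpha)\le(1+\eta)v$.*

The proof is in Appendix C.

## III. Learning the Optimal Rule

Our algorithm, LearnRule, has an explore phase that finds and certifies a rule, and an exploit phase that applies it. It never estimates the type of an item.

The explore phase runs in rounds $r=0,1,2,\dots$. Let $C_0$ be a sufficiently large integer, depending only on $M$ and $K$. Round $r$ uses the parameters
$$\Lambda=C_0\Big(r+\Big\lceil\log_2\frac N{\alpha\eta}\Big\rceil\Big),\qquad d=\begin{cases}\Lambda^{2M+1},&K=2,\\ \Lambda\big(2^r/(\alpha\eta)\big)^{M(K-1)},&K\ge3,\end{cases}$$
$$\gamma=\frac{\eta}{100\Lambda},\qquad\varepsilon=\frac{\gamma}{48d},\qquad W=\frac{\Lambda^{10}d^3\,2^r}{\alpha\eta^2},\qquad U_r=\Lambda^3W.$$

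A label is *beaten* in a set of $n\ge1$ votes from one class if another label has at least $\sqrt{2\Lambda n}$ more votes. By Hoeffding's inequality, the true label is beaten in $n$ fresh votes with probability at most $(K-1)e^{-\Lambda}$.

### A. Explore Phase: Finding and Certifying a Rule

**Reducing the dimension.** A rule is *$T$-admissible* if it never spends more than $T$ and, when $K=2$, it stops as soon as a label is beaten in the votes bought so far from some class. We represent a rule by the probabilities of its terminal histories and outputs when all votes are uniformly random. The admissible rules then form a polytope, as do the neutral ones among them.

**Lemma III.1.** *Let $\Lambda\ge3$ and $T\le e^\Lambda$. There is an explicit linear map $\varphi$ on $T$-admissible rules such that, for every instance, some vectors $\xi,\zeta$ satisfy*
$$|\mathrm{err}(\pi)-\langle\xi,\varphi(\pi)\rangle|\le e^{-\Lambda},\qquad|v(\pi)-\langle\zeta,\varphi(\pi)\rangle|\le Te^{-\Lambda}$$
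*for all such $\pi$. The dimension of $\varphi$ is at most $C\Lambda^{2M}$ if $K=2$, and at most $C(T+1)^{M(K-1)}$ if $K\ge3$.*

The dimension is small for $K=2$ because votes cannot reveal much about a binary item without revealing its label.

A *spanner* of a bounded set of vectors is a linearly independent subset that expresses every member with coefficients in $[-2,2]$. One exists by Cramer's rule: take a basis of the span, drawn from the set, whose absolute determinant is at least half the supremum. So it suffices to evaluate a few rules whose feature vectors $\varphi(\pi)$ form a spanner.

**Evaluating a rule without ground truth.** The *elimination test* on an item runs in stages with allowances $t=1,2,4,\dots$. A stage buys a batch of $\lfloor t/p_k\rfloor$ fresh votes from each class $k$, and discards every label beaten in some batch. The test ends when at most one label remains.

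Let $\mathcal S_t$ be the set of labels that survive all stages with allowance at most $t$, and put $\psi_t(y)=\mathbf 1\{y\in\mathcal S_t\}/|\mathcal S_t|$.

The routine Evaluate takes a rule $\pi$, a mode (*neutral* or *general*), a power of two $\lambda$, and a level $a$. The number $\lambda$, which may be less than one, is an exchange rate between money and error. Let $m$ be the least power of two with $m\ge\Lambda^3/(\varepsilon^2a)$. Every sample below uses an independent, uniformly chosen item and fresh votes. One trial consists of the following.

- Estimate $v(\pi)$ by the mean spending in $m$ runs of $\pi$.
- In general mode, estimate $\mathrm{err}(\pi)$ by the fraction of $m$ samples on which $\pi$ disagrees with a completed elimination test.
- In neutral mode, estimate $\mathrm{err}(\pi)$ by $\sum_{i=0}^{\log_2m}\bar X_i$, where $\bar X_i$ is the mean of $m2^{-i}$ samples of the variable $X_i$ defined next.

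To sample $X_i$, run the test up to allowance $t=2^i\lambda$. Then run $\pi$ independently $2^i$ times on the same item, with outputs $Y_1,Y_2,\dots$. Set
$$X_0=1-\psi_\lambda(Y_1),\qquad X_i=2^{-i}\sum_{s\le2^i}\big(\psi_{t/2}(Y_s)-\psi_t(Y_s)\big)\quad(i\ge1).$$
Evaluate returns the medians $\widehat{\mathrm{err}}$ and $\hat v$ of $8\Lambda$ independent trials.

For the analysis, call the test *ideal* if it is prevented from discarding the true label.

**Lemma III.2.** *Take parameters in the ranges used by Algorithms 1 and 2, and use the ideal test. Let $\pi$ be $T$-admissible, and neutral if the mode is neutral. If $\mathrm{err}(\pi)+v(\pi)/\lambda\le a$, then with probability at least $1-2e^{-\Lambda}$,*
$$|\widehat{\mathrm{err}}-\mathrm{err}(\pi)|\le\varepsilon a,\qquad|\hat v-v(\pi)|\le\varepsilon a(\lambda+T).$$
*The expected cost is at most $C\Lambda^6\lambda/\varepsilon^2$ in neutral mode, and at most $C\Lambda^6(\lambda+\bar h/\alpha)/\varepsilon^2$ in general mode.*

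In neutral mode the cost does not depend on how hard the items are. A neutral rule cannot strongly favor one of two labels that are expensive to tell apart, so the deep stages of the test contribute little variance and are rarely needed.

**Searching.** Algorithm 1 combines the two lemmas by phased elimination. It returns nothing if $\mathcal P$ or a survivor set becomes empty, or if Step 4 is infeasible.

> **Algorithm 1: Search**(mode, $\lambda$, $T$)
>
> 1. Let $\mathcal P$ be the set of $T$-admissible rules, restricted to neutral rules in neutral mode. Let $a$ be the least of $8\alpha,16\alpha,32\alpha,\dots$ that is at least $1+T/\lambda$.
> 2. Choose rules in $\mathcal P$ whose features form a spanner of $\varphi(\mathcal P)$, and Evaluate each at level $a$. Extend the estimates linearly in $\varphi$ to functions $\widetilde{\mathrm{err}}$ and $\tilde v$ on $\mathcal P$.
> 3. If $a>8\alpha$, delete from $\mathcal P$ the rules with $\widetilde{\mathrm{err}}+\tilde v/\lambda>3a/8$, halve $a$, and go to Step 2.
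> 4. Let $\pi\in\mathcal P$ minimize $\tilde v$ subject to $\widetilde{\mathrm{err}}\le(1-3\eta/8)\alpha$. Return $\pi$ and the cost certificate $\bar v=\min\{T,\ \tilde v(\pi)+\gamma\alpha(\lambda+T)/2\}$.

### B. Exploit Phase: Labeling the Items

Exploration ends once its budget reaches a fraction of order $\eta$ of the certified cost of labeling all the items.

> **Algorithm 2: LearnRule**($\alpha,\eta$)
>
> 1. For $r=0,1,2,\dots$:
>    - For both modes, every power of two $\lambda\in[\eta/16,\,2^r/\alpha]$, and every $T\in\{0,1,2,4,\dots\}$ with $T\le16\lambda/\eta$, run Search $\Lambda$ times. Abandon any run that is about to spend more than $W$.
>    - Among the pairs $(\pi,\bar v)$ returned in this round, take one with least $\bar v$. If there is one and $\eta N\bar v\le C_0U_r$, go to Step 2.
> 2. Label every item by running $\pi$ with fresh votes.

*Remark 2.* The features of a rule depend only on its terminal vote counts and outputs. Each $\mathcal P$ can therefore be handled as a polytope of flows on at most $(T+1)^{MK}$ count vectors. Spanners can be found by polynomially many linear optimizations [21]. For fixed $M$ and $K$, round $r$ thus solves linear programs whose number and dimensions are polynomial in $2^r/(\alpha\eta)$ and $\log N$.

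### C. Performance Guarantee

Put $N_0(x)=C\,L(x)^{16}R(x)^3/(\alpha\eta^3)$.

**Theorem III.1.** *LearnRule is $\alpha$-reliable for every $N$. Write $V^\circ=V^\circ((1-\eta)\alpha)$ and $V=V((1-\eta)\alpha)$. On every instance, its total cost satisfies both*
$$\mathbb E[\mathrm{cost}]\le(1+\eta)\max\{NV^\circ,\ B^\circ N_0(B^\circ)\},\qquad B^\circ=1+V^\circ,\tag{1}$$
$$\mathbb E[\mathrm{cost}]\le(1+\eta)\max\{NV,\ B\,N_0(B)\},\qquad B=1+V+\bar h.\tag{2}$$

The proof is in Appendices A and B. The theorem has the following consequences.

- **Accuracy.** The algorithm treats items symmetrically. If the items are i.i.d., as in [1], each individual item is therefore mislabeled with probability at most $\alpha$.

- **Uniform optimality for binary labels.** Let $K=2$ and $\alpha\le1/4$. A neutral rule that buys no vote errs with probability $1/2$, so $V^\circ\ge1/2$. Hence (1) gives cost at most $(1+\eta)NV^\circ$ whenever
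$$\alpha N\ge C\eta^{-3}L(B^\circ)^{6M+16}.$$
The instance enters this condition only through the logarithm of its optimal cost. Items may be arbitrarily close to ambiguous.

- **Instance optimality.** Suppose an algorithm tailored to the instance achieves error $(1-2\eta)\alpha$ at cost $Nv$, in either setting of Theorem II.1. Then LearnRule pays at most $(1+\eta)^2Nv$, provided that Theorem II.1 applies and the first term dominates in the corresponding bound (1) or (2).

- **Asymmetry.** Bound (2) shows that the same algorithm also exploits label imbalance and asymmetric workers. In the model of [1], it competes with every sequential test that knows the confusion matrices, including tests that switch between classes.

The term $\bar h$ in (2) cannot be removed. If all items share one binary label and all votes have accuracy $1/2+\delta$, then $V=0$. Yet a $1/4$-reliable algorithm needs $\Omega(\delta^{-2})$ votes to learn which label it is.

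## IV. Lower Bounds on the Number of Items

For binary labels, the dependence on both $\alpha$ and $\eta$ is optimal up to logarithms.

**Theorem IV.1.** *Let $K=2$, $M=3$, $\alpha\le1/8$, $\eta\le1/96$ and $\alpha N\ge1$. Let $p_1=1$ and $p_2=p_3=1/(\alpha\eta)$. Suppose an $\alpha$-reliable algorithm has expected cost at most $(1+\eta)NV^\circ((1-\eta)\alpha)$ on every instance with $V^\circ((1-\eta)\alpha)\le C/\eta$. Then $\alpha N\ge c\,\eta^{-3}$.*

With three labels, the frequency of an implausible answer can identify an item without revealing its label. This changes the number of items required.

**Theorem IV.2.** *Let $K\ge3$ and $M\ge1$, with all prices equal to one. There are constants $\alpha,\eta$ such that the following holds for all large $N$. For every $\alpha$-reliable algorithm, there is an instance with*
$$V^\circ((1-\eta)\alpha)\le C\,N^{2/(M(K-2))}$$
*on which its expected cost exceeds $2NV^\circ((1-\eta)\alpha)$.*

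Thus competing on all instances with $V^\circ\le x$ requires $N\ge c\,x^{M(K-2)/2}$. For fixed $\alpha$ and $\eta$, Theorem III.1 needs $x^{3M(K-1)}$ items up to logarithms. Both lower bounds are proved in Appendix D.

## V. Concluding Remarks

A requester with no ground truth and no model of item difficulty can guarantee her error rate while paying essentially the optimal cost for the instance at hand. For binary labels and the neutral benchmark, the worst-case relative loss, measured jointly in cost and error threshold, is of order $(\alpha N)^{-1/3}$ up to logarithms.

Our constants and logarithmic factors are far too large for direct use, and we report no experiments. The practical half of the question raised in [1] therefore remains open. So do the correct dependence on $M$ and the exact exponent for $K\ge3$. We also do not claim that the size condition in Theorem II.1 is sharp.

## References

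[1] Y. Didwania, J. Nair and N. Hemachandra, "Unsupervised crowdsourcing with accuracy and cost guarantees," arXiv:2207.01988, 2022.

[2] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *J. Roy. Statist. Soc. C*, vol. 28, 1979.

[3] J. Whitehill, P. Ruvolo, T. Wu, J. Bergsma and J. Movellan, "Whose vote should count more: Optimal integration of labels from labelers of unknown expertise," *NeurIPS*, 2009.

[4] A. Khetan and S. Oh, "Achieving budget-optimality with adaptive schemes in crowdsourcing," *NeurIPS*, 2016.

[5] D. R. Karger, S. Oh and D. Shah, "Budget-optimal task allocation for reliable crowdsourcing systems," *Oper. Res.*, vol. 62, 2014.

[6] X. Li, Y. Chen, X. Chen, J. Liu and Z. Ying, "Optimal stopping and worker selection in crowdsourcing: An adaptive sequential probability ratio test framework," arXiv:1708.08374.

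[7] G. Li et al., "Sequential sampling for binary classification: Two LLMs are (almost) all you need," arXiv:2604.01086.

[8] I. Abraham, O. Alonso, V. Kandylas and A. Slivkins, "Adaptive crowdsourcing algorithms for the bandit survey problem," *COLT*, 2013.

[9] X. Chen, Q. Lin and D. Zhou, "Statistical decision making for optimal budget allocation in crowd labeling," *JMLR*, vol. 16, 2015.

[10] J. Huang, W. Ma and Z. Zhou, "Optimal Bayesian stopping for efficient inference of consistent LLM answers," arXiv:2602.05395.

[11] C. Tao, S. Blanco, J. Peng and Y. Zhou, "Thresholding bandit with optimal aggregate regret," *NeurIPS*, 2019.

[12] R. Ouhamma, R. Degenne, P. Gaillard and V. Perchet, "Online sign identification: Minimization of the number of errors in thresholding bandits," *NeurIPS*, 2021.

[13] "How deep should we retest? A precision phase transition in learning from repeated feedback," arXiv:2612.27957.

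[14] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," *Proc. Second Berkeley Symp.*, 1951.

[15] R. J. Karunamuni, "On empirical Bayes testing with sequential components," *Ann. Statist.*, vol. 16, 1988.

[16] E. Greenshtein and Y. Ritov, "Asymptotic efficiency of simple decisions for the compound decision problem," arXiv:0802.1319.

[17] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[18] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584.

[19] G. Valiant and P. Valiant, "Instance optimal learning of discrete distributions," *STOC*, 2016.

[20] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Ann. Statist.*, vol. 29, 2001.

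[21] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[22] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

[23] J. C. H. Lee and P. Valiant, "Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins," *SODA*, 2021.

[24] A. Drucker, "Improved direct product theorems for randomized query complexity," *Comput. Complexity*, vol. 21, 2012.

## Appendix A: Proofs for the Explore Phase

The constants $C$ in this appendix do not depend on $C_0$. We choose $C_0$ so large that, for each of them and in every round,
$$C\le\Lambda,\qquad\big(\Lambda N2^r/(\alpha\eta)\big)^C\le e^{\Lambda/4}.\tag{3}$$
In particular, $\varphi$ has dimension at most $d$, and $1+\log_2m\le\Lambda$. Search uses at most $\Lambda$ levels, all in $[8\alpha,34/\eta]$. A round contains at most $\Lambda^3$ runs of Search, so it costs at most $U_r$.

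### A. Proof of Lemma III.1

Let $w(x,y)$ be the probability that $\pi$ ends with history $x$ and output $y$ under uniform votes. Let $G_x(\theta)$ be the likelihood ratio of $x$ under $\theta$ relative to uniform votes. For any $g$ with values in $[0,1]$,
$$\mathbb E_\theta[g]=\sum_{x,y}w(x,y)g(x,y)G_x(\theta),\qquad\sum_{x,y}w(x,y)=1.\tag{4}$$

It suffices to approximate every $G_x$, uniformly within $e^{-\Lambda}$, from one linear space of the stated dimension. Indeed, substitute the approximants into (4), taking for $g$ the $K$ indicators of "the output is not $y$" and, if $T>0$, the spending divided by $T$. Let $\varphi(\pi)$ list the coefficients of the resulting functions. Averaging over the items gives $\xi$ and $\zeta$.

If $K\ge3$, then $G_x$ is a polynomial in $M(K-1)$ variables of degree at most $T$ in each, and no approximation is needed.

Let $K=2$, and code votes as $\pm1$. Then $G_x$ is a product of $M$ factors of the form
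$$G_{n,s}(u)=(1+u)^{(n+s)/2}(1-u)^{(n-s)/2}.$$
Here $u\in[-1,1]$ is the mean vote of a class, $n\le T$ is its number of votes, and $s$ is their sum. Admissibility gives $|s|\le\sqrt{2\Lambda n}+1\le2\sqrt{\Lambda n}$ for $n\ge1$. Since $\log(1+u)\le u-u^2/4$ on $[-1,1]$,
$$0\le G_{n,s}(u)\le\exp\big(2\sqrt{\Lambda n}\,|u|-nu^2/4\big)\le\min\{e^{4\Lambda},\ e^{8\Lambda-nu^2/8}\}.$$

Let $b$ be the least power of two with $nb^2\ge112M\Lambda$, replaced by $1$ if it exceeds $1$ or if $n=0$. Then $G_{n,s}(u)\le e^{-6M\Lambda}$ for $b<|u|\le1$. Also $nb^2\le448M\Lambda$. So for complex $z$ with $|z|=2b$,
$$|G_{n,s}(z)|\le(1+4b^2)^{n/2}(1+2b)^{|s|}\le e^{C\Lambda}.$$
By Cauchy's estimate, a Taylor polynomial of degree at most $C\Lambda$ approximates $G_{n,s}$ within $e^{-6M\Lambda}$ on $[-b,b]$.

Thus every factor is within $e^{-6M\Lambda}$ of the space
$$\mathcal F=\mathrm{span}\{u^i\,\mathbf 1\{|u|\le b\}:\ 0\le i\le C\Lambda,\ b\in[e^{-\Lambda/2},1]\text{ a power of two}\},\tag{5}$$
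whose dimension is at most $C\Lambda^2$. The product of the $M$ approximants lies in the $M$-fold tensor power of $\mathcal F$. Its error is at most $Me^{5\Lambda(M-1)}e^{-6M\Lambda}\le e^{-\Lambda}$. ∎

### B. Proof of Lemma III.2

By Chebyshev's inequality, a trial is accurate with probability at least $3/4$ if its mean squared error is at most a quarter of the squared tolerance. The median of $8\Lambda$ such trials then fails with probability at most $e^{-\Lambda}$, by Hoeffding's inequality. So we bound the mean squared error and the cost of one trial. Note that $m\le2\Lambda^3/(\varepsilon^2a)$.

The cost estimate is unbiased. Its variance is at most $Tv(\pi)/m\le T\lambda a/m\le\varepsilon^2a^2(\lambda+T)^2/4$, as required.

*The test.* Let $\tau_y$ be the allowance of the stage that discards $y\ne\ell$, and let $\tau=\max_y\tau_y$. Consider a stage with $t\ge16\Lambda h(\theta,y)$, and the class $k$ attaining $h(\theta,y)$. Its batch has size $n\ge8\Lambda/(q_k(\ell)-q_k(y))^2$. The expected lead of $\ell$ over $y$ is therefore at least $2\sqrt{2\Lambda n}$, and $y$ survives the stage with probability at most $e^{-\Lambda}$. Summing a geometric series gives
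$$\mathbb E_\theta[\tau_y]\le C\Lambda h(\theta,y).\tag{6}$$
Running the test up to allowance $t$ costs at most $2M\min(\tau,t)$.

*General mode.* The error estimate is unbiased, with variance at most $a/m\le\varepsilon^2a^2/4$. By (6), a trial costs at most $Cm(\lambda a+\Lambda\bar h)$ in expectation. Since $a\ge\alpha$, the claim follows.

*Neutral mode.* Let $f_y$ be the probability that $\pi$ outputs $y$ on type $\theta$, and put $\Delta_y=f_\ell-f_y$. Fix $y\neq\ell$, and replace both $q_k(\ell)$ and $q_k(y)$ by their average, for every $k$. Under the modified distributions, $\pi$ outputs $\ell$ and $y$ equally often, by neutrality.

The KL divergence from a class-$k$ vote to its modification is at most the $\chi^2$ divergence, which is
$$\frac{(q_k(\ell)-q_k(y))^2}{q_k(\ell)+q_k(y)}\le\frac{Kp_k}{h(\theta,y)},$$
because $q_k(\ell)\ge1/K$. The chain rule and Pinsker's inequality give $\Delta_y^2\le2Kv_\theta(\pi)/h(\theta,y)$. Combining this with (6) and averaging over the random item,
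$$\mathbb E\sum_{y\ne\ell}\tau_y\Delta_y^2\le C\Lambda v(\pi)\le C\Lambda\lambda a.\tag{7}$$

Next, $\Delta_y\ge1-2\,\mathrm{err}_\theta(\pi)$, which implies $1\le\Delta_y^2+4\,\mathrm{err}_\theta(\pi)$. Hence $\min(\tau,t)\le\sum_y\tau_y\Delta_y^2+4t\,\mathrm{err}_\theta(\pi)$. For $t\ge\lambda$, we obtain
$$\mathbb E\min(\tau,t)\le C\Lambda ta,\qquad\text{and so}\qquad P(\tau>\lambda)\le C\Lambda a.\tag{8}$$

Let $F_t$ be the average of $f_y$ over $y\in\mathcal S_t$. This is the mean of $\psi_t(Y_s)$ given the item and the test. By (7),
$$\mathbb E(F_t-f_\ell)^2\le\mathbb E\sum_{y\neq\ell:\,\tau_y>t}\Delta_y^2\le C\Lambda\lambda a/t.\tag{9}$$

The variable $X_0\in[0,1]$ vanishes unless $\tau>\lambda$ or $Y_1\ne\ell$. For $i\ge1$, the variable $X_i$ has conditional mean $F_{t/2}-F_t$ and conditional variance at most $2^{-i}\mathbf 1\{\tau>\lambda\}$. So (8) and (9) give
$$\mathbb E X_i^2\le C\Lambda a2^{-i}\qquad(i\ge0).$$
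The estimator therefore has variance at most $C\Lambda^2a/m$. Its mean telescopes to $1-\mathbb EF_{m\lambda}$, so by (9) its squared bias is at most $C\Lambda a/m$. By (3), the mean squared error is at most $\varepsilon^2a^2/4$.

By (8), a sample of $X_i$ costs at most $C\Lambda2^i\lambda a$ in expectation. A trial thus costs at most $C\Lambda^2m\lambda a\le C\Lambda^5\lambda/\varepsilon^2$. ∎

### C. Analysis of Search

**Lemma A.1.** *Consider one run of Search in round $r$, with the actual test and the spending limit $W$.*

*(a) Except with probability $(KW+2\Lambda d)e^{-\Lambda}$, any returned pair satisfies $\mathrm{err}(\pi)\le(1-\eta/4)\alpha$ and $v(\pi)\le\bar v$.*

*(b) Suppose the initial set $\mathcal P$ contains a rule $\pi'$ with $\mathrm{err}(\pi')\le(1-\eta/2)\alpha$ and $v(\pi')\le\lambda\alpha$. In general mode, suppose also that $\bar h\le2^r$. Then, with probability at least $1/2$, the run returns a pair with $\bar v\le\min\{T,\ v(\pi')+\gamma\alpha(\lambda+T)\}$.*

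**Proof.** The run examines at most $W$ nonempty batches. Except with probability $KWe^{-\Lambda}$, it therefore agrees, until it is abandoned, with an unlimited run that uses the ideal test. We analyze that run.

Put $\rho=\mathrm{err}+v/\lambda$. We claim that, as long as all evaluations have been accurate, every rule in $\mathcal P$ has $\rho\le a$, and no rule with $\rho\le2\alpha$ has been deleted. This holds initially.

Given the claim, Lemma III.2 applies to the rules of the spanner. If their estimates are accurate, then Lemma III.1 and (3) give, on all of $\mathcal P$,
$$|\widetilde{\mathrm{err}}-\mathrm{err}|\le2d\varepsilon a+(2d+1)e^{-\Lambda}\le\frac{\gamma a}{16},\qquad|\tilde v-v|\le\frac{\gamma a}{16}(\lambda+T).\tag{10}$$
Since $T/\lambda\le16/\eta$, the estimate of $\rho$ is correct within $a/8$. Step 3 thus keeps only rules with $\rho\le a/2$. It keeps every rule with $\rho\le a/4$, and $a/4\ge2\alpha$. This proves the claim.

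There are at most $\Lambda d$ evaluations, so all are accurate except with probability $2\Lambda de^{-\Lambda}$. On that event, (10) with $a=8\alpha$ gives the inequalities in (a). It also shows that $\pi'$ is feasible in Step 4, which gives the bound on $\bar v$ in (b).

Under the hypotheses of (b), the expected cost of the evaluations up to and including the first inaccurate one is at most
$$\Lambda d\cdot\frac{C\Lambda^6\,2^r}{\alpha\varepsilon^2}\le\frac W4.$$
Markov's inequality and (3) complete the proof. ∎

### D. An admissible comparator

The certificate in Lemma A.1 loses $\gamma\alpha T$. The next lemma recovers this amount by giving up on a few expensive items.

**Lemma A.2.** *Let $\mathrm{err}(\pi)\le(1-\eta)\alpha$ and $v=v(\pi)\le2^r$. There are $T\in\{0,1,2,4,\dots\}$ with $T\le16v/(\eta\alpha)$ and a $T$-admissible rule $\pi'$, neutral if $\pi$ is, such that*
$$\mathrm{err}(\pi')\le(1-\eta/2)\alpha,\qquad v(\pi')\le v-\gamma\alpha T.$$

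**Proof.** Put $\beta=\eta\alpha/8$. Let $x(t)$ be the probability that $\pi$ spends more than $t$ on a random item. To *cap* $\pi$ at $t$ is to stop and guess uniformly just before its spending would exceed $t$. This adds at most $x(t)$ to the error.

If $x(0)\le\beta$, cap at $T=0$. Otherwise, let $T$ be the least of $1,2,4,\dots$ with $x(T)\le\beta$. Then $x(T/2)>\beta$; for $T=1$ this holds because $x(1/2)=x(0)$. Hence $T\le2v/\beta$.

Let $t_i=T/4+iT/(4\Lambda)$ for $0\le i\le\Lambda$. Since $x(t_\Lambda)/x(t_0)>\beta\ge e^{-\Lambda}$, some $i<\Lambda$ has $x(t_{i+1})\ge x(t_i)/e$. Cap $\pi$ at $t_i$ with probability $\beta/x(t_i)$, and at $T$ otherwise. The error rises by at most $2\beta$. The expected spending falls by at least
$$\frac{\beta}{x(t_i)}\,x(t_{i+1})\,\frac{T}{4\Lambda}\ge\frac{\beta T}{4e\Lambda}\ge\gamma\alpha T.$$

If $K=2$, also stop when a label is beaten, and output the other label. This does not increase the spending, and it adds at most $MTe^{-\Lambda}\le\beta$ to the error. All these changes preserve neutrality. ∎

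## Appendix B: Proof of Theorem III.1

Fix a rule $\pi$ with $\mathrm{err}(\pi)\le(1-\eta)\alpha$ and $v=v(\pi)<\infty$. For (1), take $\pi$ neutral and set $B=1+v$. For (2), set $B=1+v+\bar h$. Let $r_1$ be the least $r$ with $2^r\ge2B$.

For $r\ge r_1$, take $T$ and $\pi'$ from Lemma A.2. If $T=0$, let $\lambda=1$. Otherwise let $\lambda$ be the power of two in $[v/\alpha,2v/\alpha)$. In both cases round $r$ tries the pair $(\lambda,T)$. By Lemma A.1(b), each of the $\Lambda$ runs with this pair in the relevant mode returns $\bar v\le(1+2\gamma)v$ with probability at least $1/2$.

Call round $r$ *good* if both of the following hold:

- every returned pair satisfies the inequalities of Lemma A.1(a);
- if $r\ge r_1$, some returned pair has $\bar v\le(1+\eta/4)v$.

The rounds are independent. By (3), round $r$ fails to be good with probability at most
$$\Lambda^3(KW+2\Lambda d)e^{-\Lambda}+2^{-\Lambda}\le e^{-\Lambda/2}=:\delta_r,$$
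and
$$\sum_r\delta_r\,\frac{16N2^r}{\alpha\eta}\le\frac{\eta\alpha}4.\tag{11}$$

*Cost.* Put $Z=\max\{(1+\eta/4)Nv,\ C_0U_{r_1}/\eta\}$. If exploration ends in a good round, the exploit phase costs at most $N\bar v\le Z$ in expectation. For $r<r_1$ this follows from the stopping condition, and for $r\ge r_1$ from goodness.

A rule found in round $r$ never spends more than $16\cdot2^r/(\alpha\eta)$ on an item. By (11), exploit phases that follow other rounds contribute at most $1\le\eta Z/8$ to the expected cost.

We have $2\le U_{r+1}/U_r\le C_1$ for a constant $C_1$ independent of $C_0$. Let $r_2$ be the least $r\ge r_1$ with $C_0U_r\ge\eta Z$. Then $U_{r_2}\le C_1\eta Z/C_0$, and every good round $r\ge r_2$ ends the exploration. Since $\delta_r\le1/(2C_1)$, the expected cost of exploration is at most
$$2U_{r_2}+U_{r_2}\sum_{i\ge1}2^{-i}=3U_{r_2}\le\eta Z/8.$$

Altogether,
$$\mathbb E[\mathrm{cost}]\le(1+\eta/4)Z\le(1+\eta)\max\{Nv,\ C_0U_{r_1}/\eta\}.$$
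Since $2^{r_1}\le4B$, we have $C_0U_{r_1}/\eta\le BN_0(B)$ for a suitable constant in $N_0$. Letting $v$ decrease to its infimum proves (1) and (2). In particular, the algorithm terminates almost surely.

*Reliability.* By (11), except with probability $\eta\alpha/4$ the selected rule has error at most $(1-\eta/4)\alpha$. The exploit phase uses fresh votes, so the expected fraction of errors is at most $\alpha$. ∎

## Appendix C: Proof of Theorem II.1

We treat both statements together. In the second, the types include the random renaming, and the errors and costs of rules are averaged over it. The rule we obtain can then be made neutral by renaming the labels at random before running it, which gives the bound on $V^\circ$.

Set $T=8v/(\eta\alpha)$ and $\Lambda=\lceil\log(8M(1+T)/(\eta\alpha))\rceil$. Position $j$ holds item $\sigma(j)$, where $\sigma$ is a uniform permutation.

The *record* $X_j$ of position $j$ consists of its true label and the first $\lfloor T\rfloor$ votes from each class. If $K=2$, each class's sequence is cut off when a label is first beaten in it. Let $P_i$ be the law of the record of item $i$, and put
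$$\bar P=\frac1N\sum_iP_i,\qquad w_i(x)=\frac{P_i(x)}{N\bar P(x)},\qquad S=\sum_x\max_iP_i(x).$$

**Step 1: $S\le CR(1+v)$.** We have $S\le KS_1^M$, where $S_1=\sum_x\sup_qP_q(x)$ is the Shtarkov sum over the recorded sequences $x$ of one class. For $K\ge3$, grouping sequences by their vote counts gives $S_1\le(T+1)^{K-1}$.

For $K=2$, the likelihood ratio $G_x(u)$ of each sequence is within $1$ of a member of the space $\mathcal F$ in (5). Choose points $u_1,u_2,\dots$ whose evaluation functionals on $\mathcal F$ form a spanner of all such functionals. Then
$$\sup_uG_x(u)\le1+2\sum_s\big(G_x(u_s)+1\big).$$
Averaging over $x$ under uniform votes gives $S_1\le1+4\dim\mathcal F\le C\Lambda^2$.

**Step 2: Closing positions.** Run $\mathcal A$. Close a position and give it a provisional output at the first of these events.

1. $K=2$ and a label is beaten in its votes from some class. Output the other label.
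2. $\mathcal A$ is about to take its spending on the position above $T$. Output label 1.
3. $\mathcal A$ terminates. Use the output of $\mathcal A$, closing the remaining positions one at a time.

The expected number of wrong provisional outputs is at most
$$N\big(MTe^{-\Lambda}+v/T+\alpha\big)\le(1+\eta/4)\alpha N.\tag{12}$$

After fixing the provisional output of position $j$, reveal the rest of $X_j$, and then reveal $\sigma(j)$. Given these, any further votes on $j$ are independent of the other positions, and can be generated from auxiliary randomness. Condition on this randomness and on that of $\mathcal A$.

What remains is a bounded sequence of adaptively chosen steps. *Data steps* reveal parts of records, and *identity steps* reveal values of $\sigma$.

Let $P$ be the true law of the records and identities. Let $Q$ be their law when the $\sigma(j)$ are independent and uniform on $[N]$. Under $Q$, a data step on $j$ follows $\bar P$ conditioned on the earlier data of $j$, and an identity step has law $(w_i(X_j))_i$. Everything is eventually revealed, so the chain rule gives
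$$D_{\rm data}+D_{\rm id}=\mathrm{KL}(P\|Q)=\log\frac{N^N}{N!}\le N.\tag{13}$$
Here $D_{\rm data}$ and $D_{\rm id}$ are the expected sums of the conditional KL divergences over the two kinds of step.

**Step 3: Identity steps account for almost all of (13).** Fix an item $i$. At the $n$-th identity step, let $z_n$ and $a_n$ be the conditional probabilities of revealing $i$ under $P$ and $Q$. Let $\nu$ be the step that reveals $i$. The contribution of $i$ to $D_{\rm id}$ is
$$D_i=\mathbb E\sum_{n\le\nu}z_n\log(z_n/a_n),$$
where all expectations are under $P$.

Put $A_n=a_1+\dots+a_n$, which is known before step $n$. For $\delta>0$, define
$$g(A)=\frac1{\max\{\delta,\ 1+2\delta-A\}}.$$
The inequality $z\log(z/a)\ge z\log g+z-ag$ gives
$$D_i\ge1+\mathbb E\Big[\log g(A_\nu)-\sum_{n\le\nu}a_ng(A_n)\Big].$$
The function $g$ is $\delta^{-2}$-Lipschitz, and
$$\int_0^Ag=\log\big((1+2\delta)g(A)\big)+\frac{(A-1-\delta)_+}{\delta}.$$
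Comparing the sum with the integral, we obtain
$$D_i\ge1-2\delta-\frac{\mathbb E(A_N-1-\delta)_+}{\delta}-\frac{s_i}{2\delta^2},\qquad s_i:=\mathbb E\sum_{n\le N}a_n^2=\sum_xP_i(x)w_i(x).$$

The total $A_N=\sum_jw_i(X_j)$ does not depend on the order in which positions are closed. Indexed by items rather than positions, its terms are independent. Its mean is $1$ and its variance is at most $s_i$. Since $(u-\delta)_+\le u^2/(4\delta)$, it follows that $D_i\ge1-2\delta-s_i/\delta^2$.

We have $\sum_is_i\le S$, because $\sum_iw_i(x)=1$. Summing over $i$ with $\delta=(S/N)^{1/3}$ and using (13),
$$D_{\rm data}\le3N^{2/3}S^{1/3}.\tag{14}$$

**Step 4: Extracting a rule.** Suppose no $T$-admissible rule has both cost at most $(1+\eta)v$ and error at most $(1+\eta)\alpha$. The achievable pairs of cost and error form a compact convex set. So there is $\mu\in[0,1]$ such that the loss
$$Z=\mu\,\frac{\text{spending}}v+(1-\mu)\,\frac{\mathbf 1\{\text{error}\}}\alpha$$
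has mean at least $1+\eta$ under $\bar P$ for every $T$-admissible rule.

Let $t=\eta^2\alpha/64$, so that $0\le tZ\le\eta/8$. Every such rule then satisfies
$$\mathbb E_{\bar P}\,e^{-tZ}\le1-t(1-\eta/16)(1+\eta)\le e^{-t(1+3\eta/4)}.\tag{15}$$

Let $Z_j$ be the loss of position $j$, computed from its provisional output and its spending before closure. By (12), $\mathbb E_P\sum_jZ_j\le(1+\eta/4)N$.

Let $\Phi_j$ be the conditional $\bar P$-expectation of $e^{-tZ_j}$ given the data revealed on $j$, maximized over admissible continuations if $j$ is still open. Initially $\Phi_j$ is bounded by (15), and finally it equals $e^{-tZ_j}$. Fixing an output cannot increase it, and identity steps leave it unchanged.

A data step that changes $\Phi_j$ to $\Phi_j'$ has $\mathbb E_Q[\Phi_j'/\Phi_j\mid\text{past}]\le1$. By the Donsker–Varadhan inequality, $\mathbb E_P[\log(\Phi'_j/\Phi_j)\mid\text{past}]$ is at most the conditional KL divergence of that step. Summing over all steps gives
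$$tN(1+3\eta/4)-t\,\mathbb E_P\sum_jZ_j\le D_{\rm data}.$$

With (14), this yields $\eta^3\alpha N/128\le3N^{2/3}S^{1/3}$, that is, $N\le384^3S/(\alpha^3\eta^9)$. By Step 1, this contradicts the hypothesis on $N$ when its constant is large enough. ∎

## Appendix D: Proofs of the Lower Bounds

### A. Proof of Theorem IV.1

Let $n=\lceil4\alpha N\rceil\le5\alpha N$, $A=n-2\alpha N\in[n/2,3n/5]$, and $\delta=24\eta\le1/4$. The *bias* of a vote or an output is twice its probability of being correct, minus one.

Draw the labels independently and uniformly from $\pm1$. On items $j>n$, class 1 has bias $1$ and the other classes have bias $0$. On the *hard* items $j\le n$, class 1 has bias $0$. In model I, classes 2 and 3 have biases $3/4$ and $3/4-\delta$ on hard items. In model II these two are exchanged.

*The benchmark.* Consider the following neutral rule. Buy five votes from class 1, and follow them if they agree. Otherwise, with a suitable probability buy and follow one vote from the better of classes 2 and 3, and with the remaining probability guess.

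Error $(1-\eta)\alpha$ requires buying the expensive vote on an expected $\frac43(A+2\eta\alpha N)\le\frac{15}{16}n$ hard items, which is possible. Hence
$$NV^\circ((1-\eta)\alpha)\le5N+\tfrac43p_2(A+2\eta\alpha N)\le p_2\big(\tfrac43A+2\eta n\big).$$
In particular, $V^\circ((1-\eta)\alpha)\le C/\eta$.

*The algorithm.* Count only votes from classes 2 and 3 on hard items, and let $J$ be their number. The assumed cost bound gives $\mathbb EJ\le\frac43A+4\eta n$ in both models.

Let $F_k$ be the number of hard items whose first such vote comes from class $k$. Let $F_{\rm bad}$ be this count for the worse class, and let $X=J-F_2-F_3$ count the repeat votes.

In either model, the absolute posterior mean of a hard item's label is $0$ after no such vote, and equals the bias of the class after one. Further votes can add at most $1/2$. Reliability requires the biases of the outputs on hard items to sum to at least $A$. Therefore $\mathbb E[F_2+F_3]\ge A$, and
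$$A\le\mathbb E\big[\tfrac34(J-X)-\delta F_{\rm bad}+\tfrac12X\big].$$
It follows that $\delta\,\mathbb EF_{\rm bad}+\frac14\mathbb EX\le3\eta n$. So $\mathbb EF_{\rm bad}\le n/8$ and $\mathbb EX\le12\eta n$.

Thus $\mathbb EF_2\ge3n/8$ in model I and $\mathbb EF_2\le n/8$ in model II. The transcripts of the two models are at total variation distance at least $1/4$. By Pinsker's inequality, their KL divergence is at least $1/8$.

To bound this divergence from above, add a hard item's label to the transcript just before its second counted vote. First votes are uniform in both models, and uncounted votes have the same law in both. Each revealed label and each repeat vote contributes a divergence between Bernoulli laws with parameters $7/8$ and $7/8-\delta/2$, which is at most $3\delta^2$. Hence
$$\tfrac18\le6\delta^2\,\mathbb EX\le C\eta^3n\le C\eta^3\alpha N.\qquad∎$$

### B. Proof of Theorem IV.2

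Let $\kappa>0$ be a small constant, and set $\alpha=1/2-\kappa/4$ and $\eta=\kappa/5$. The constants $C_2,C_3$ below do not depend on $\kappa$.

Give each item an *address* $(q_k(y))_{k\in[M],\,y\ge3}$, with $10K^2q_k(y)\in[y,y+1/2]$. We can choose the $N$ addresses at mutual sup-distance at least $b=cN^{-1/(M(K-2))}$. Put $\delta=\kappa^2b$, and let $\delta'>0$ be much smaller.

For every class, split the remaining probability between labels 1 and 2. Independently for each item, draw the true label uniformly from $\{1,2\}$. With probability $\kappa$ the item is *solvable*, meaning that its true label leads the other by $\delta$ in every class. Otherwise the lead is $\delta'$.

Let $\mathcal E$ be the event that the solvable fraction lies in $[0.9\kappa,1.1\kappa]$. For large $N$, we have $P(\mathcal E^c)\le\kappa/100$.

*The benchmark.* Fix an instance in $\mathcal E$. By Chebyshev's inequality, $C/(\kappa b)^2$ votes from each class determine all response probabilities within $b/3$, with probability at least $1-\kappa^2$. The sorted frequencies then identify the address, and the two most frequent labels are 1 and 2.

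If the address belongs to a solvable item, buy $C/\delta^2$ more votes and choose between these two labels with error at most $0.1$. Otherwise guess between them. With ties broken at random, this rule is neutral. Its error is at most $1/2-0.36\kappa+\kappa^2\le(1-\eta)\alpha$. Therefore
$$V^\circ((1-\eta)\alpha)\le C_2\kappa/\delta^2,$$
which is at most $CN^{2/(M(K-2))}$ once $\kappa$ is fixed.

*The algorithm.* Suppose its expected cost is at most $2NV^\circ((1-\eta)\alpha)$ on every instance in $\mathcal E$. Choose an item uniformly, and let $n$ be the number of votes it receives. Then
$$P(n>t)\le\frac{2C_2\kappa}{\delta^2t}+\frac\kappa{100}.$$

The event that $n\le t$ and the item receives a given output depends on the item only through its first $t$ votes from each class. The other items are independent of it. Across its four possible types, the laws of these votes differ by at most $C_3\delta\sqrt t$ in total variation. Between its two unsolvable types, they differ by at most $C_3\delta'\sqrt t$.

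First choose $t$ with $C_3\delta\sqrt t=0.01$. For small $\kappa$ we have $P(n>t)\le0.05$, and hence $P(n>t\mid\text{solvable})\le0.06$. A solvable item is thus labeled correctly with probability at most $0.505+0.06<0.6$.

Next choose $t=1/\delta'$. If $\delta'$ is small enough, the same reasoning shows that an unsolvable item is labeled correctly with probability at most $1/2+\kappa/10$.

Averaged over instances, the expected fraction of errors is therefore at least $1/2-\kappa/5>\alpha$. This contradicts reliability. ∎
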